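\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\def\R{{\mathbb R}}
\def\e{\varepsilon}
\def\p{\partial}
\def\HH{{\mathcal H}}
\def\NN{{\mathcal N}}
\def\CC{{\mathcal C}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[Unique Minimizers and Convexity up to Minors]{Unique Minimizers of Variational Integrals and Convexity up to Minors: The Threshold $m+n=5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A variational integral $\int_\Omega W(\nabla u)$ with $W \colon \R^{m\times n}\to\R$ and $m,n\ge 2$ has unique minimizers if $W$ is strictly convex up to a linear combination of minors. We determine the dimensions in which there is no essentially different source of uniqueness. Let $W$ have growth exponent $2\le p<3$, or $2\le p<4$ if $n=2$. Unique solvability of the Dirichlet problem for all data forces $W$ to be convex up to minors if and only if $m+n\le5$. In all other dimensions, even rank-one convex quadratic corrections do not suffice. This answers a question of Kim and Yan. The reason is a fact about quasiconvex functions that are even and homogeneous of degree two: all of them have a rank-one convex quadratic minorant precisely when $m+n\le 5$.
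\end{abstract}

\maketitle

\section{Introduction}

Let $m,n\ge2$, let $\Omega\subset\R^n$ be a bounded Lipschitz domain and let $W\colon\R^{m\times n}\to\R$ be continuous with
\begin{equation}\label{growth}
C^{-1}|F|^p-C\le W(F)\le C|F|^p+C
\end{equation}
for some $1<p<\infty$. If $W$ is strictly convex, then
\begin{equation}\label{problem}
\min\left\{\int_\Omega W(\nabla u)-f\cdot u\,dx \,\middle|\, u\in Ax+W^{1,p}_0(\Omega;\R^m)\right\}
\end{equation}
has exactly one solution for all $A\in\R^{m\times n}$ and $f\in C_c^\infty(\Omega;\R^m)$. This remains true after adding a null Lagrangian or a rank-one convex quadratic form, as long as \eqref{growth} is preserved. Let us call an integrand \emph{classical} if it is the sum of a convex function and two such terms.

Ruf and Schmidt \cite{RS} proved that, under compactness of sublevel sets, uniqueness of minimizers for all linear perturbations can only come from convexity. Their theorem concerns the functional and does not tell us which integrands produce it. Integrands whose functional is convex on Dirichlet classes are called \emph{integral convex}. They also govern the existence of variational solutions to gradient flows \cite{BDDMS}. Kim and Yan \cite[Sec.~1]{KY} observed that all known examples are classical and asked whether there are others.

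We show that the answer depends on $m+n$. Set $p_2=4$ and $p_n=3$ for $n\ge3$. If $p<2$, or if $m+n\le5$ and $p<p_n$, then unique solvability of \eqref{problem} for all data forces $W$ to be a convex function plus a combination of $2\times2$ minors. No quasiconvexity is assumed. If $m+n\ge6$, which includes $m=n=3$, then for every $p\ge2$ there are smooth non-classical integrands with unique minimizers. They also exist for $(m,n)=(2,3)$ and $p\ge3$. The only range that we do not treat is $n=2$, $m\le3$, $p\ge4$.

The proof has three parts. First, for $p<p_n$ and in all dimensions, we characterize integral convexity by the pointwise inequality
\begin{equation}\label{second}
W(F+\xi)+W(F-\xi)-2W(F)\ge h(\xi)\qquad\forall\,F,\xi\in\R^{m\times n},
\end{equation}
where $h$ is quasiconvex, even and homogeneous of degree two. Second, for $m+n\le5$, an angle count on a tetrahedron shows that every such $h$ dominates a combination of minors. Third, for $m+n=6$, we prove a Korn inequality for a union of four lines of matrices that no rank-one convex quadratic form can certify.

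The closest results that we know are the following. Terpstra \cite{Ter} showed that rank-one convex \emph{quadratic forms} dominate a combination of minors if $\min\{m,n\}\le2$. Kirchheim and Kristensen \cite{KK} showed that rank-one convex functions of degree \emph{one} have linear minorants in all dimensions. Kim and Yan \cite{KY} characterized integral convexity within the family $|F|^4+k(\det F)^2$ on $\R^{2\times2}$, and Bevan, Kru\v z\'ik and Valdman \cite{BKV,BKV2} studied related inequalities with $x$-dependent coefficients. Section~3 uses a projective version of Tartar's $T_N$ configurations, cf.\ \cite{Sz}. Section~4 borrows from \v Sver\'ak \cite{Sv} the use of a subspace with finitely many rank-one directions, and from \cite{PV} the evaluation of a Bellman function along the heat flow.
\\

\textit{Remark on notation:} We call $h$ \emph{two-homogeneous} if $h(t\xi)=t^2h(\xi)$ for all real $t$. The set of two-homogeneous quasiconvex functions $\R^{m\times n}\to\R$ is $\HH$. For standard facts on quasiconvexity see \cite{Dac}. We use that the quasiconvex envelope of a continuous real function, defined by Dacorogna's formula, is either identically $-\infty$ or real-valued and quasiconvex \cite[Appendix]{KP}. We call $W$ integral convex if
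$$
\int_{\R^n}W(\nabla u+\nabla\varphi)+W(\nabla u-\nabla\varphi)-2W(\nabla u)\,dx\ge0
$$
for all $u\in C^\infty(\R^n;\R^m)$ and $\varphi\in C_c^\infty(\R^n;\R^m)$. Under \eqref{growth}, scaling and density show that this is equivalent to convexity of $I(u)=\int_\Omega W(\nabla u)$ on one, and then every, Dirichlet class. Finally, $P_t=e^{t\Delta}$, and $B_R$ is the ball of radius $R$ about $0$.

\section{Reduction to Homogeneous Functions}

For abstract functionals, compactness cannot be dropped from \cite{RS}, as the non-convex Chebyshev sets of \cite{BS} show. For \eqref{problem} it comes for free. Apart from this point, the next result is a variant of \cite{RS} and \cite{SR}.

\begin{proposition}\label{prop.unique}
Let $W$ satisfy \eqref{growth}. The solution set of \eqref{problem} is non-empty and convex for all $A$ and $f$ iff $W$ is integral convex.
\end{proposition}

\begin{proof}
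Sufficiency follows from the direct method. Conversely, let $v$ be a solution for $f=0$. Cover $\Omega$ up to a null set by small disjoint copies of itself and put a rescaled copy of $v-Ax$ on each. This gives solutions that converge weakly to $Ax$. The solution set is closed and convex, so it contains $Ax$. Thus $W$ is quasiconvex, and $I$ has weakly compact sublevel sets in $W_0^{1,p}$.

Let $f_1,f_2,\ldots\in C_c^\infty$ be dense in $L^{p'}$ and set
$$
T_Nu=\Big(\int f_j\cdot u\Big)_{j\le N},\qquad I_N(y)=\inf\{I(u)\mid T_Nu=y\}.
$$
The function $I_N$ on $\R^N$ is superlinear with compact sublevel sets. Each linear perturbation of it has a compact convex set of minimizers, namely the image of a solution set of \eqref{problem}. By \cite[Cor.~1]{RS}, the minimizers of the biconjugate of such a function form the closed convex hull of its own minimizers. Hence $I_N=I_N^{**}$ wherever $I_N^{**}$ is subdifferentiable, in particular on the relative interior of its domain. By lower semi-continuity they agree everywhere.

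Finally, $I=\sup_NI_N\circ T_N$. Indeed, if $I(u_N)\le c$ and $T_Nu_N=T_Nu$ for all $N$, then $u_N\rightharpoonup u$ and so $I(u)\le c$. Therefore $I$ is convex.
\end{proof}

We regard a pair $(F,\xi)$ of $m\times n$ matrices as one $2m\times n$ matrix.

\begin{lemma}\label{lem.liouville}
Let $\Phi\colon\R^{2m\times n}\to\R$ be rank-one convex with $\Phi(F,\xi)\le C(1+|F|)^\alpha|\xi|^2$, where $0\le\alpha<p_n-2$. Then $\Phi$ does not depend on $F$.
\end{lemma}

\begin{proof}
If $\alpha<1$, then $\Phi(\cdot,\xi)$ is convex with a sublinear upper bound along rank-one lines, hence constant. Let $n=2$ and $\alpha<2$. Fix $F$ and $a,b\in\R^m$, and put $\psi(y,z)=\Phi(F+a\otimes y,b\otimes z)$ for $y,z\in\R^2$. For $t\ne0$, rank-one convexity gives
$$
2\psi(y+tz,z)\le\psi\big(2y+2tz,-y/t\big)+\psi\big(0,2z+y/t\big).
$$
As $|t|\to\infty$, the upper limit of the right-hand side is at most $\psi(0,2z)$. The left-hand side is convex in $t$, so $2\psi(y,z)\le\psi(0,2z)$. Thus the convex function $\psi(\cdot,z)$ is constant.

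Now let $\nu,\tau$ be orthonormal and write $\xi=b\otimes\tau+b'\otimes\nu$. The function $(s,t)\mapsto\Phi(F+sa\otimes\nu,b\otimes\tau+tb'\otimes\nu)$ is convex on $\R^2$ and constant on the line $t=0$. It is therefore constant on the line $t=1$. As $a$ and $\nu$ are arbitrary, the claim follows.
\end{proof}

\begin{proposition}\label{prop.structure}
Let $W$ satisfy \eqref{growth} with $p<p_n$. Then $W$ is integral convex iff \eqref{second} holds for some $h\in\HH$. If $p<2$, one may take $h=0$.
\end{proposition}

\begin{proof}
Sufficiency follows by integration. For necessity, let $\rho$ be a product of even, smooth, compactly supported probability densities in the entries of $F$. Put $\rho_R=R^{-mn}\rho(\cdot/R)$ and $W_\e=W*\rho_\e$ for $\e\le1$. Then $W_\e$ is integral convex, so $q(F,\xi)=D^2W_\e(F)[\xi,\xi]$ satisfies $\int q(\nabla u,\nabla\varphi)\ge0$. The quasiconvex envelope $\Phi$ of $q$ is therefore finite at $0$, hence real-valued and quasiconvex. Like $q$, it is two-homogeneous in $\xi$. Jensen's inequality in each entry of $F$ gives
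$$
\Phi(F,\xi)\le\big(\Phi(\cdot,\xi)*\rho_R\big)(F)\le D^2(W_\e*\rho_R)(F)[\xi,\xi]\le CR^{p-2}|\xi|^2
$$
for $R\ge1+|F|$, with $C$ independent of $\e$. By Lemma~\ref{lem.liouville}, $\Phi(F,\xi)=h_\e(\xi)$ with $h_\e\in\HH$. If $p<2$, then $R\to\infty$ yields $h_\e\le0$, and so $h_\e=0$.

Since $q\ge h_\e$, Taylor's formula gives \eqref{second} for $W_\e$ and $h_\e$. The $h_\e$ are separately convex, vanish at $0$ and lie below $C|\xi|^2$. They are thus locally equi-Lipschitz, and we may pass to the limit along a sequence $\e\to0$.
\end{proof}

\section{Quadratic Minorants in Low Dimensions}

In this section only rank-one convexity is used. The \emph{type} of $c\in(\R\setminus\{0\})^3$ is the triple of signs of $c_1c_2$, $c_2c_3$, $c_3c_1$. There are four types.

\begin{lemma}\label{lem.triple}
Let $g\colon\R^{3\times2}\to[0,\infty)$ be two-homogeneous and let $g-\delta|\cdot|^2$ be rank-one convex for some $\delta>0$.
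\begin{enumerate}[label=(\alph*)]
\item No linear combination of two zeros of $g$ has rank one.
\item Let $\xi_1,\xi_2,\xi_3$ be pairwise linearly independent zeros of $g$. The vectors $c\ne0$ for which $\sum c_j\xi_j$ has rank at most one have no vanishing entry, and they are of at most two types.
\end{enumerate}
\end{lemma}

\begin{proof}
A non-negative strictly convex function on a line has at most one zero. This gives (a) and the first claim of (b).

Suppose that $R_1,R_2,R_3$ are combinations of rank at most one and of three different types. If the $\xi_j$ were linearly dependent, then all $R_k$ would vanish by (a), and the $\xi_j$ would span only a line. So they are independent, and we use them as a basis. Changing signs and reordering, we may assume that $R_k$ has a negative $k$-th coordinate and two positive ones. After positive rescalings of the $\xi_j$ and $R_k$,
\begin{equation}\label{normal}
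R_1=(-d_1,1,1),\qquad R_2=(\kappa,-d_2,1),\qquad R_3=(\kappa,\kappa,-d_3)
\end{equation}
with $\kappa,d_j>0$. A transposition of the indices inverts $\kappa$. A cyclic permutation preserves $\kappa$ and permutes the $d_j$ cyclically. Hence we may assume $\kappa\le1$ and $d_1\le d_2$.

We claim that any configuration \eqref{normal} with $0<\kappa\le1$ and real $d_j>-\kappa$ satisfies
$$
E(\kappa,d):=\kappa^2-\kappa(d_1d_2+d_2d_3+d_3d_1)-(1+\kappa)d_1d_2d_3>0 .
$$
Put $x_0=(1,1,1)$, $x_1=(\kappa,1,1)$, $x_2=(\kappa,\kappa,1)$ and $x_3=\kappa x_0$, so that
$$
x_{j-1}=R_j+(1+d_j)\xi_j,\qquad x_j=R_j+(\kappa+d_j)\xi_j .
$$
Since $g(\xi_j)=0$, the function $g(R_j+t\xi_j)/t=t\,g(\xi_j+R_j/t)$ is strictly decreasing for $t>0$. If $\kappa<1$, we get
$$
g(x_0)<\kappa^2\prod_j\frac{1+d_j}{\kappa+d_j}\;g(x_0).
$$
As $g\ge0$, it follows that $(1-\kappa)E=\kappa^2\prod(1+d_j)-\prod(\kappa+d_j)>0$.

If $\kappa=1$, let $\ell$ be a limit of derivatives of the locally Lipschitz function $g$ at points tending to $x_0$. Then $\ell(x_0)=2g(x_0)$ and $0=g(x_0-R_j)\ge g(x_0)-\ell(R_j)+\delta|R_j|^2$. Thus $\ell(\xi_j)<g(x_0)/(1+d_j)$. Summation gives $\sum(1+d_j)^{-1}>2$, which again means $E>0$. The claim is proved.

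In particular, our configuration has $d_2d_3<\kappa$. In the basis $-d_2\xi_1,-d_2\xi_2,\xi_3$, the matrices $R_2,R_1,-(d_1/\kappa)R_3$ again have the form \eqref{normal}, with
$$
\kappa'=d_1/d_2\in(0,1],\qquad d'=\big(\kappa/d_2,\ 1/d_2,\ -d_1d_3/\kappa\big).
$$
Here $d_3'>-\kappa'$ because $d_2d_3<\kappa$. So the claim applies once more. But
$$
E(\kappa',d')=-\frac{d_1}{\kappa d_2^3}\,E(\kappa,d)<0 ,
$$
a contradiction.
\end{proof}

\begin{proposition}\label{prop.low}
Let $m+n\le5$. Every two-homogeneous rank-one convex $h\colon\R^{m\times n}\to\R$ satisfies $h\ge M$ for some linear combination $M$ of the $2\times2$ minors.
\end{proposition}

\begin{proof}
By transposing or adding a row, we may assume $(m,n)=(3,2)$. Let $\mu(\xi)=\xi e_1\times\xi e_2$ be the vector of minors. The concave function
$$
c\mapsto\min_{|\xi|=1}\ h(\xi)-c\cdot\mu(\xi)
$$
tends to $-\infty$ as $|c|\to\infty$. Suppose that its maximum is $-\delta<0$, attained at $c$. Then Lemma~\ref{lem.triple} applies to $g=h-c\cdot\mu+\delta|\cdot|^2$. By maximality, $0$ lies in the convex hull of $\{\mu(\xi)\mid g(\xi)=0,\ |\xi|=1\}$. Taking a minimal such representation and rescaling, we find $d\le4$ non-zero zeros of $g$ with
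$$
\mu(\xi_1)+\dots+\mu(\xi_d)=0,
$$
where any $d-1$ summands are linearly independent. Part (a) of the lemma excludes $d=1$. It also excludes $d=2$, for then $\xi_1,\xi_2$ map onto the same plane with opposite orientations, so some combination has rank one. For $d=3,4$ the $\xi_j$ are pairwise independent, and we shall contradict (b).

\emph{Case $d=3$.} Write $\mu(\xi_j)=w_j\times v$ with $w_1+w_2+w_3=0$. Then $\xi_j\tau=A_j(\tau)w_j+B_j(\tau)v$ with linear forms satisfying $A_j\wedge B_j=1$. The $A_j$ have distinct kernels by (a). They cut the projective line into three arcs, and on each arc $\sum B_j/A_j$ runs monotonically from $-\infty$ to $\infty$. At a zero $\tau$ of this sum, the matrix $\sum\xi_j/A_j(\tau)$ annihilates $\tau$. The three arcs give three different types.

\emph{Case $d=4$.} The $\mu(\xi_j)$ are outer normals of a tetrahedron. Each $\xi_j^{-1}$ maps the corresponding face, up to translation, onto a triangle in $\R^2$ and preserves orientation. Every edge thereby gets two directions in $\R^2$, one from each adjacent face. They differ by (a).

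Fix a vertex. Number its edge vectors and its faces modulo $3$ so that $(v_j,v_{j+1})$ is a positive basis of face $j$, and put $a_j=\xi_j^{-1}v_j$, $b_j=\xi_j^{-1}v_{j+1}$. On the projective line, which has length $\pi$, let $S_j$ be the counterclockwise arc from $a_j$ to $b_j$ and $G_j$ the one from $b_j$ to $a_{j+1}$. Together these six arcs cover the projective line an integer number $T\ge1$ of times.

Now sum over the four vertices. The arcs $S_j$ are the angles of four triangles and contribute $4\pi$. The two arcs $G_j$ at the ends of an edge are complementary, since the order of the two faces is reversed. They contribute $6\pi$ in total. So the four numbers $T$ add up to $10$, and we may choose a vertex with $T\le2$.

At this vertex put $A_j=a_j\wedge\tau$ and $B_j=b_j\wedge\tau$. Then $(a_j\wedge b_j)\,\xi_j\tau=A_jv_{j+1}-B_jv_j$, where $a_j\wedge b_j>0$. Hence $\sum c_j(a_j\wedge b_j)\xi_j$ annihilates $\tau$ iff
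\begin{equation}\label{cyclic}
c_jA_j=c_{j+1}B_{j+1}\qquad(j=1,2,3).
\end{equation}

Assume first that the six directions $a_j,b_j$ are distinct. They cut the projective line into six pieces, on which $\rho=\prod A_j/B_j$ alternates in sign. Since $A_j/B_j<0$ exactly on $S_j$, we have $\rho>0$ exactly on the pieces covered by an even number of the $S_j$. If $T=1$, these are the $G_j$. If $T=2$, each is covered by two arcs $S$ or by two arcs $G$. In all cases a positive piece joins a zero of $\rho$ to a pole, so it contains a point with $\rho=1$. There \eqref{cyclic} has a non-trivial solution, whose type is given by the signs of the $A_jB_{j+1}$.

Any two positive pieces are separated by a single negative one. They yield different types unless the endpoints of that piece are $a_l$ and $b_{l+1}$ for some $l$. But a negative piece is some $S_j$ or a component of some $S_j\cap G_i$. It begins at $a_j$ or $b_i$ and ends at $b_j$ or $a_{i+1}$, so this does not happen. We obtain three types.

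If some of the six directions coincide, we perturb the $a_j,b_j$, which does not change $T$, and pass to the limit with unit vectors $c$. The limits have no vanishing entry by the first claim of (b), so their types are still different.
\end{proof}

\section{A Korn Inequality for Four Lines}

Let $m+n=6$. We choose four matrices $R_k=a_k\otimes\nu_k$. For $(m,n)=(4,2)$, let $a_k=e_k$ and let the $\nu_k$ be $e_1,e_2,e_1+e_2,e_1-e_2$. For $(2,4)$, take the transposes. For $(3,3)$, let $a_k=\nu_k$ be $e_1,e_2,e_3,e_1+e_2+e_3$. Let $L$ be the span of the $R_k$, with coordinates $r=(r_1,\dots,r_4)$. In each case:
\begin{enumerate}[label=(L\arabic*)]
\item The $\nu_k$ are pairwise independent, and $\nu_1\perp\nu_2$.
\item If a distribution $\varphi$ has $\nabla\varphi=\sum r_kR_k$, then $r_k$ depends only on $x\cdot\nu_k$.
\item Each $r_kr_l$ with $k\ne l$ is the restriction to $L$ of a combination of $2\times2$ minors.
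\end{enumerate}
For $(4,2)$ and $(2,4)$ this is immediate. For $(3,3)$, the curl condition says $e_k\times\nabla r_k=-\nu_4\times\nabla r_4$ for $k\le3$. This vector is orthogonal to $e_1,e_2,e_3$, which gives (L2). The cofactor matrix is $\sum_{k<l}r_kr_l(\nu_k\times\nu_l)\otimes(\nu_k\times\nu_l)$, and these six tensors are independent, which gives (L3).

Let $o_1,\dots,o_4$ be the rows of the quaternion matrix
$$
O=\begin{pmatrix}1&2&3&4\\-2&1&-4&3\\-3&4&1&-2\\-4&-3&2&1\end{pmatrix}.
$$
We have $O^TO=30\,\mathrm{Id}$, and no entry or $2\times2$ minor of $O$ vanishes. The matrix $(1/O_{jk})$ is again a quaternion matrix, hence invertible. Put $X_j=\sum_kO_{jk}R_k$ and $\CC=\bigcup_j\R X_j$. Every rank-one convex quadratic form $Q$ satisfies
\begin{equation}\label{trace}
\sum_jQ(X_j)=30\sum_kQ(R_k)\ge0,
\end{equation}
so none is negative on $\CC\setminus\{0\}$. Nevertheless we shall prove

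\begin{proposition}\label{prop.korn}
There is $C>0$ such that
$$
\int|\nabla\varphi|^2\,dx\le C\int\dist^2(\nabla\varphi,\CC)\,dx\qquad\forall\,\varphi\in C_c^\infty(\R^n;\R^m).
$$
\end{proposition}

The idea is that three null Lagrangians vanish on $\CC$. If $\nabla\varphi$ is close to $\CC$, their local averages point in a fixed direction at most scales, and this constraint is very rigid.

Let $\NN$ be the space of quadratic forms on $\R^4$ that vanish at all $e_k$ and all $o_j$. It is the annihilator of the matrices
\begin{equation}\label{span}
Z=\tfrac1{30}\sum\lambda_j\,o_j\otimes o_j-\sum d_k\,e_k\otimes e_k,\qquad e_k\cdot Zo_j=(\lambda_j-d_k)O_{jk}.
\end{equation}
As $Z=0$ iff all $\lambda_j$ and $d_k$ agree, we have $\dim\NN=10-7=3$. We collect a basis of $\NN$ in a map $N\colon\R^4\to\R^3$, which is affine in each variable. Let $\Pi_{jk}=\R o_j+\R e_k$, and let $U\subset\R^4$ be the open set where at most one coordinate vanishes.

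\begin{lemma}\label{lem.algebra}
\begin{enumerate}[label=(\alph*)]
\item No non-zero form in $\NN$ is a product of real linear forms. In particular, on $\{r_k=0\}$ the map $N$ is an invertible linear function of the three remaining products $r_lr_{l'}$.
\item $\p_kN$ is an invertible linear function of the three coordinates $r_l$, $l\ne k$.
\item If $r\in U$ and $N(r),\p_kN(r)$ are linearly dependent, then $r\in\Pi_{jk}$ for some $j$.
\item Distinct planes $\Pi_{jk},\Pi_{il}$ meet in $U$ only if $i=j$, and then along $\R o_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The factors would involve disjoint sets of variables. If one involves a single variable, the other vanishes at all $o_j$. Otherwise a form in two variables vanishes at two of the $o_j$. Both are impossible.

(b) Let $\p_kN(r)=0$ and $r_k=0$. Then $Z=r\otimes e_k+e_k\otimes r$ has the form \eqref{span}, so $(\lambda_j-d_l)O_{jl}=r_lO_{jk}$ for $l\ne k$. If all these $r_l$ were non-zero, the columns of $(1/O_{jl})$ would lie in the span of $(\lambda_j/O_{jk})_j$ and $(1/O_{jk})_j$. So one of them vanishes. Then all $\lambda_j$ agree, $Z$ is diagonal, and $r=0$.

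(c) By (b), the line $r+\R e_k$ contains a zero $s$ of $N$, and $s$ is not on a coordinate axis. Now $Z=s\otimes s$ gives $(\lambda_j-d_l)O_{jl}=s_l\,(s\cdot o_j)$. No $s_l$ vanishes, since $Z$ is not diagonal. If no $s\cdot o_j$ vanished, $(1/O_{jl})$ would have rank at most two. So one does, and all $d_l$ agree. Then $s\otimes s$ is diagonal in the basis $(o_j)$, and $s\in\R o_j$ for some $j$.

(d) At a common point in $U$, two coordinates of $o_i$ and $o_j$ are proportional. Hence $i=j$, and the rest follows.
\end{proof}

\begin{lemma}\label{lem.rigid}
Let $r_1,\dots,r_4\in L^{7/4}_{\rm loc}(\R)$, at most one of them identically zero, and let the averages of $|r_k|$ over $(-R,R)$ be bounded for $R\ge1$. Put $r(x)=(r_k(x\cdot\nu_k))_k$. If $N(r(x))$ lies a.e.\ in a one-dimensional subspace $\Lambda$, then at most one $r_k$ is non-constant.
\end{lemma}

\begin{proof}
Restricting to a generic affine plane, we may assume $n=2$. We call $\{x\cdot\nu_k=t\}$ a $k$-line and use the following fact.
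\begin{itemize}
\item[$(*)$] Let $k,l,l'$ be distinct and $c\ne0$. If $u(x\cdot\nu_l)=c\,v(x\cdot\nu_{l'})$ a.e.\ on each member of an accumulating family of $k$-lines, then the measurable functions $u,v$ are constant.
\end{itemize}
Indeed, they have arbitrarily small periods.

Suppose first that, say, $r_4\equiv0$. By Lemma~\ref{lem.algebra}(a), $(r_2r_3,r_1r_3,r_1r_2)$ is a multiple of a fixed vector. Its entries are non-zero, since none of these products vanishes a.e. Thus $r_2=cr_3$ wherever $r_1\ne0$, and $(*)$ finishes the proof. From now on, assume that no $r_k$ vanishes identically and that at least two are non-constant.

\emph{Step 1: Continuity.} Let $\pi$ be the orthogonal projection onto $\Lambda^\perp$ and $\Gamma=\{\pi N=0\}$. Write $\pi N=r_k\ell_k+q_k$, where the linear map $\ell_k$ and the quadratic map $q_k$ involve only the other three variables. Call a $k$-line \emph{singular} if $\ell_k=0$ a.e.\ on it. By Lemma~\ref{lem.algebra}(b), the other three functions are then proportional along this line, with fixed non-zero ratios. By $(*)$, singular $k$-lines do not accumulate.

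If $\{x\cdot\nu_k=t_0\}$ is not singular, there is a test function $\chi$, supported away from all singular lines, such that the first integral in
$$
r_k(t)\int_{x\cdot\nu_k=t}\chi\,\ell_k=-\int_{x\cdot\nu_k=t}\chi\,q_k
$$
is non-zero at $t_0$. That integral is continuous in $t$. The second is a sum of weighted convolutions of two of the $r_l$. It lies in $L^7$ by Young's inequality, and it is continuous once the factors are in $L^2$ on the support of $\chi$. Applying this twice, we see that each $r_k$ is continuous off its singular values.

\emph{Step 2: Step functions.} Suppose that three of the $r_k$ are locally constant off their singular values. One of them must jump, and a jump line is singular. By proportionality along it, all four are non-constant step functions. For the same reason, all four jump at a point where two jump lines cross.

Number the four lines through this point in angular order, and let $r_k$ pass from $\alpha_k$ to $\beta_k$ during a half turn about it. Put $\rho_k=\beta_k/\alpha_k\in\R\cup\{\infty\}$, so that $\rho_k\neq1$. Proportionality along lines $1$, $4$ and $2$ gives $\rho_2=\rho_3=\rho_4$, $\rho_1=\rho_2$ and $1/\rho_1=\rho_3$. So all $\rho_k$ equal $-1$. The value of $r$ in each of the eight sectors therefore lies in $U$, and on two axis-parallel lines contained in $\Gamma$. By Lemma~\ref{lem.algebra}(c) and (d), it is a multiple of some $o_j$. But two such multiples cannot differ in exactly one coordinate.

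\emph{Step 3: A smooth piece.} We may now assume that $r_1,r_2$ are continuous and non-constant on some intervals. The values that $r_i$ takes at points where it is not locally constant then fill an interval. By Lemma~\ref{lem.algebra}(a), the algebraic cone $\Gamma$ has dimension at most two. Over a neighbourhood of a generic $(r_1,r_2)$ it is thus a finite union of disjoint analytic graphs. Hence there is a point, off the singular lines, at which $r_1,r_2$ are non-zero and not locally constant, and near which
$$
r_3=f(r_1,r_2),\qquad r_4=g(r_1,r_2).
$$
Here $f,g$ are analytic and homogeneous of degree one, and each of their first derivatives vanishes either nowhere or identically.

If a derivative of $f$ vanishes, then $r_3=cr_1$ or $r_3=cr_2$ on an open set, so $f=0$. Lemma~\ref{lem.algebra}(a) then gives $g=0$ and $\Lambda=\R N(e_1+e_2)$. It also shows that $r_3=0\iff r_4=0$ on $\Gamma\cap\{r_1\ne0\}$. Applying $(*)$ to the indicator functions of the two zero sets, we get $r_3\equiv0$, which was excluded. The same applies to $g$. So none of the four derivatives vanishes.

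The following regularity argument is standard, cf.\ \cite{Acz}. In suitable coordinates,
$$
r_3(x_1+x_2)=f(r_1(x_1),r_2(x_2)).
$$
If $r_1$ were not injective near our point, $r_3$ would have arbitrarily small local periods. Then $r_3$, and with it $r_1$, would be locally constant. So $r_1$ is monotone, and differentiable at some nearby $s$. This gives $r_3'(s+x_2)=r_1'(s)\,\p_1f(r_1(s),r_2(x_2))$, where $r_1'(s)\neq0$ as before. Since $r_1,r_2$ are as regular as $r_3$, all $r_k$ are smooth near our point, with non-vanishing derivatives.

By Euler's identity, $V=(r_1/r_1',r_2/r_2')$ satisfies $V\cdot\nu_k=r_k/r_k'$ for all $k$. In particular $V_1(x_1)+V_2(x_2)$ depends only on $x_1+x_2$, whence $V=\lambda x+v$. Consequently there is an open set on which each $r_k$ agrees with a function $\tilde r_k$, where either all $\tilde r_k$ are non-constant exponentials, or
$$
\tilde r_k(t)=c_k|t-x_0\cdot\nu_k|^{1/\lambda},\qquad c_k\ne0 .
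$$
Let $S$ be the plane in the first case. In the second, let $S$ be a sector between the four lines through $x_0$ that meets our open set.

\emph{Step 4: Continuation.} By analyticity, $\pi N(\tilde r)=0$ on $S$, and $\ell_k(\tilde r)\ne0$ a.e. Let $I_k\subset\{x\cdot\nu_k\mid x\in S\}$ be the maximal open interval of agreement of $r_k$ and $\tilde r_k$ that extends the one just found. Consider the convex polygon $G=\bigcap_k\{x\cdot\nu_k\in I_k\}$. Where three components of $r$ and $\tilde r$ agree in $S$, so does the fourth a.e., because $r_k\ell_k+q_k=0$. Hence $G$ has no side inside $S$, and $G=S$.

The bound on the averages now excludes exponentials and $\lambda>0$. Let $\lambda<0$. Near a boundary ray of $S$, lying on a $k$-line, the other three $\tilde r_l$ are analytic. So $\tilde r_k$ is a quotient of analytic functions, and $1/\lambda$ is a negative integer. This contradicts local integrability.
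\end{proof}

Next we choose the Bellman function. Fix an even $\theta\in C_c^\infty(-2,2)$ with $\theta=1$ on $[-1,1]$. For each $\e>0$ there is a two-homogeneous $b\in C^\infty(\R^4\setminus\{0\})$, supported in $U\cup\{0\}$, such that
\begin{equation}\label{bellman}
b=c_jr_1r_2\ \text{ near }o_j,\qquad b(o_j)=|o_j|^2,\qquad\p_k^2b\le\e\ \text{ on }\Pi_{jk}.
\end{equation}
Indeed, put $c_j=30/(O_{j1}O_{j2})$ and prescribe $b=c_jr_1r_2\,\theta(t/T)$ at $r=o_j+te_k$. The second derivative in $t$ is $O(1/T)$, since $r_1r_2$ is affine in $t$. By Lemma~\ref{lem.algebra}(d) these prescriptions are compatible, and a partition of unity on projective space extends them.

To measure oscillations, let $\|f\|_*$ be the norm of $f|_{B_1}$ in $H^{-1/2}(B_1)$ modulo constants, and put
$$
[f]^2=\sum_{j\ge0}2^{-j}\|f(2^j\cdot)\|_*^2 .
$$
Non-constant polynomials have $[f]=\infty$. Comparing the constants on consecutive balls, one finds
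\begin{equation}\label{poly}
\|f-P_1f(0)\|_{H^{-1/2}(B_R)}\le CR^C[f]\qquad(R\ge1).
\end{equation}
In particular $|\nabla P_1f(0)|\le C[f]$. Since $\|e^{i\omega\cdot}\|_*^2\le C\min\{|\omega|^2,|\omega|^{-1}\}$, Plancherel's theorem gives
\begin{equation}\label{square}
\int_0^\infty\!\!\int[f(x+\sqrt t\,\cdot)]^2\,dx\,\frac{dt}t\le C\|f\|_2^2 .
\end{equation}

By (L3), $N$ extends to a triple $\tilde N$ of combinations of $2\times2$ minors. For $\varphi\in C_c^\infty$ write $\nabla\varphi=\sum r_kR_k+e$ with $e\perp L$, and put $r_t=P_tr$. Set
\begin{align*}
H(x,t)&=t\sum_iD^2b(r_t)[\p_ir_t,\p_ir_t](x)\qquad\text{where }r_t(x)\neq0,\\
\kappa(x,t)&=P_t|P_t\tilde N(\nabla\varphi)|(x)-|P_{2t}\tilde N(\nabla\varphi)(x)|\ge0 .
\end{align*}
The $x$-integral of $\kappa$ is $\|P_t\tilde N(\nabla\varphi)\|_1-\|P_{2t}\tilde N(\nabla\varphi)\|_1$, and $\tilde N$ vanishes on $\CC$. Therefore
\begin{equation}\label{cost}
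\int_0^\infty\!\!\int\kappa\,dx\,\frac{dt}t\le\|\tilde N(\nabla\varphi)\|_1\le C\|\nabla\varphi\|_2\|\dist(\nabla\varphi,\CC)\|_2 .
\end{equation}

\begin{lemma}\label{lem.scale}
Let $b$ satisfy \eqref{bellman} and let $K>0$. There is $\eta>0$ with the following property. If $|P_1r(0)|=1$, $|P_1e(0)|\le\eta$ and $R^{-n}\int_{B_R}|\nabla\varphi|^{7/4}\le K$ for all $R\ge1$, then
$$
H(0,1)\le\e|\nabla P_1r(0)|^2+\e[\nabla\varphi]^2+\eta^{-1}\big([e]^2+\kappa(0,1)\big).
$$
\end{lemma}

\begin{proof}
Suppose that $\varphi_i$ violates this with $\eta=1/i$. We pass to subsequences freely. Since $n\le4$, the space $H^{1/2}(B_1)$ embeds compactly in $L^{7/3}(B_1)$. By duality, $\beta_i=[\nabla\varphi_i]$ is bounded, so $\beta_i\to\beta\ge0$. As $0<H(0,1)\le C\beta_i^2$, we have $\beta_i>0$ and
\begin{equation}\label{small}
[e]^2+\kappa(0,1)=o(\beta_i^2).
\end{equation}
The matrices $A_i=P_1\nabla\varphi_i(0)$ converge to an element of $L$. Its coordinate vector $\bar r$ is a unit vector in the support of $b$, so $\bar r\in U$.

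Let $\psi_i=\varphi_i-A_ix-c_i$ have mean zero on $B_1$, and put $\zeta_i=\psi_i/\beta_i$. By \eqref{poly}, the $\zeta_i$ are bounded in $H^{1/2}(B_R)$ by a polynomial in $R$. So $\zeta_i\to\zeta$ in $L^{7/3}_{\rm loc}$ and as tempered distributions, with $[\nabla\zeta]\le1$. By \eqref{small} and (L2),
$$
\nabla\zeta=\sum\rho_k(x\cdot\nu_k)R_k,\qquad P_1\rho(0)=0 .
$$
Moreover $\nabla\psi_i\rightharpoonup\beta\nabla\zeta$ in $L^{7/4}_{\rm loc}$, again with polynomial bounds. Now $\beta_i^{-1}\tilde N(\nabla\psi_i)$ is the divergence of a bilinear expression in $\zeta_i$ and $\nabla\psi_i$. Hence, as tempered distributions,
$$
\beta_i^{-1}\big(\tilde N(\nabla\varphi_i)-\tilde N(A_i)\big)\to S:=DN(\bar r)\rho+\beta N(\rho).
$$
The last term is absent if $\beta=0$. If $\beta>0$, mollification shows that it is the pointwise expression, because $N(\rho)$ only involves products of functions of independent variables.

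Let $G_i=P_1\tilde N(\nabla\varphi_i)$, and let $\gamma$ be the Gaussian measure with $P_1f(0)=\int f\,d\gamma$. Then $\beta_i^{-1}(G_i-\tilde N(A_i))\to P_1S$ in $L^1(\gamma)$. Choose a unit vector $v_i$ with $v_i\cdot\int G_i\,d\gamma=|\int G_i\,d\gamma|$, and let $\pi_i\to\pi$ be the projections onto $v_i^\perp$. We have
$$
\Big(\int|\pi_iG_i|\,d\gamma\Big)^2\le2\int|G_i|\,d\gamma\int\big(|G_i|-v_i\cdot G_i\big)\,d\gamma\le C\kappa(0,1)=o(\beta_i^2).
$$
Thus $\beta_i^{-1}\pi_i\tilde N(A_i)$ converges to some $c$ with $\pi P_1S=-c$. Since $P_1$ is injective,
$$
\pi S=-c,\qquad\pi N(\bar r)=\beta c .
$$
If $\beta>0$, then $\pi N(\bar r+\beta\rho)=0$. Lemma~\ref{lem.rigid} applies, because the Gaussian mean $\bar r$ lies in $U$, and it gives $N(\rho)=0$. So in either case $\pi DN(\bar r)\rho=-c$. Taking Gaussian means yields $c=0$. We arrive at
$$
\pi N(\bar r)=0,\qquad\sum_k\rho_k(x\cdot\nu_k)\,\pi\p_kN(\bar r)=0 .
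$$
Three directional derivatives remove all terms but the $k$-th. If $\pi\p_kN(\bar r)\ne0$, then $\rho_k$ is therefore a polynomial, and hence constant.

By Lemma~\ref{lem.algebra}(c), $\rho_k$ can thus be non-constant only if $\bar r\in\Pi_{jk}$ for some $j$. If this happens for at most one $k$, then \eqref{bellman} gives
$$
\lim\beta_i^{-2}H(0,1)\le\e|\nabla P_1\rho(0)|^2 .
$$
If it happens for several $k$, then $\bar r\in\R o_j$ by Lemma~\ref{lem.algebra}(d). Near such a point $b=c_jr_1r_2$, and the limit is zero because $\nu_1\perp\nu_2$. But by the choice of $\varphi_i$, the limit is at least $\e|\nabla P_1\rho(0)|^2+\e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.korn}]
Let $\varphi\ne0$ and $d=\dist(\nabla\varphi,\CC)$, so that $|e|\le d$. We shall choose $\e,\sigma,\eta>0$ in this order. With the Hardy--Littlewood maximal operator $\mathcal M$, put
$$
y=\sigma\big(\mathcal M|\nabla\varphi|^{7/4}\big)^{4/7}+\eta^{-1}|e|,\qquad y_t=P_ty>0 .
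$$
Then $\|y\|_2\le C\sigma\|\nabla\varphi\|_2+\eta^{-1}\|d\|_2$. For a large constant $C_1=C_1(\e)$ define
$$
\Psi(r,y)=b(r)\,\theta(y/|r|)-C_1\,y\sqrt{|r|^2+y^2}.
$$
This function is smooth off the origin and positively homogeneous of degree two. For $y\ge0$, the function $y\sqrt{|r|^2+y^2}$ is convex in $r$, and uniformly so where $y\ge|r|$. Hence $D_r^2\Psi\le0$ for $y\ge|r|$, and $D_r^2\Psi\le D^2b$ for $0\le y<|r|$.

We differentiate $\int\Psi(r_t,y_t)\,dx$ in $t$, integrate by parts, and use $\int_0^\infty\|\nabla P_tf\|_2^2\,dt=\frac12\|f\|_2^2$. This gives
$$
\int\Psi(r,y)\,dx\le\iint_{\{y_t<|r_t|\}}H\,dx\,\frac{dt}t+C_\e\|y\|_2\big(\|\nabla\varphi\|_2+\|y\|_2\big).
$$
If $y_t(x)<|r_t(x)|$, then $\varphi(x+\sqrt t\,\cdot)/(\sqrt t\,|r_t(x)|)$ satisfies the hypotheses of Lemma~\ref{lem.scale} with $K=C\sigma^{-7/4}$. We take $\eta$ from that lemma. By \eqref{square} and \eqref{cost}, the double integral is at most
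$$
C\e\|\nabla\varphi\|_2^2+C\eta^{-1}\big(\|d\|_2^2+\|d\|_2\|\nabla\varphi\|_2\big),
$$
with $C$ independent of $\e,\sigma,\eta$. Since $\Psi(\pm o_j,0)=|o_j|^2$, homogeneity and compactness give $|r|^2\le2\Psi(r,y)+C_\e(y^2+d^2)$. Altogether,
$$
\|\nabla\varphi\|_2^2\le(C\e+C_\e\sigma)\|\nabla\varphi\|_2^2+C_{\e,\sigma}\big(\|d\|_2^2+\|d\|_2\|\nabla\varphi\|_2\big)
$$
for $\sigma\le1$. It remains to choose $\e$ and then $\sigma$ small.
\end{proof}

\textit{Remark:} If $m+n\ge6$, then $\R^{m\times n}$ contains a block of one of our three formats. Placing $\CC$ in that block and using Fubini's theorem, we obtain \eqref{trace} and Proposition~\ref{prop.korn} in all these dimensions. For small $\delta>0$, the quasiconvex envelope of $\dist^2(\cdot,\CC)-\delta|\cdot|^2$ then belongs to $\HH$ and is negative at every $X_j$. Together with Proposition~\ref{prop.low}, this shows that every $h\in\HH$ dominates a rank-one convex quadratic form iff $m+n\le5$.

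\section{The Main Theorem}

We can now describe the integrands with unique minimizers.

\begin{theorem}\label{thm.main}
Let $m,n\ge2$ and $1<p<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Let $p<p_n$ and let $W$ be continuous with \eqref{growth}. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The solution set of \eqref{problem} is non-empty and convex for all $A$ and $f$.
\item $W$ is integral convex.
\item $W$ satisfies \eqref{second} for some $h\in\HH$.
\end{enumerate}
If $m+n\le5$ or $p<2$, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item $W-M$ is convex for some linear combination $M$ of the $2\times2$ minors.
\end{enumerate}
In particular, these conditions hold if \eqref{problem} always has exactly one solution.
\item Let $m+n\ge6$ and $p\ge2$, or let $(m,n)=(2,3)$ and $p\ge3$. There is a smooth integral convex $W$ with \eqref{growth} that is not classical, although \eqref{problem} always has exactly one solution.
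\end{enumerate}
\end{theorem}

\begin{proof}
(a) Propositions~\ref{prop.unique} and \ref{prop.structure} give the equivalence of (i)--(iii), and (iv) implies (ii). If $p<2$, then (ii) implies \eqref{second} with $h=0$. If $m+n\le5$, Proposition~\ref{prop.low} gives $h\ge2M$ for some $M$. The second difference of $M$ is $2M(\xi)$, so $W-M$ is midpoint convex, hence convex.

(b) It suffices to find a smooth non-classical $W$ with \eqref{growth} and
\begin{equation}\label{uniform}
\int D^2W(\nabla u)[\nabla\varphi,\nabla\varphi]\,dx\ge c\int|\nabla\varphi|^2\,dx\qquad\forall\,u\in C^\infty,\ \varphi\in C_c^\infty
\end{equation}
for some $c>0$. By density, $I$ is then strictly convex on every Dirichlet class.

Let $V(F)=\frac12|F|^2+v(|F|)$, where $v$ is smooth and convex, vanishes on $[0,5]$, and has $v''(t)=t^{p-2}$ for $t\ge6$. Let $\chi\colon\R\to[0,1]$ be smooth with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Given finitely many distinct $F_i$ with $|F_i|\le4$, unit matrices $\xi_i$ and a small $\delta>0$, put
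$$
W(F)=V(F)-\frac{1+\delta}2\sum_i\langle\xi_i,F-F_i\rangle^2\,\chi\big(-\delta\log|F-F_i|\big).
$$
Then $W$ is smooth, and it equals $V$ outside the balls of radius $e^{-1/\delta}$ about the $F_i$. In the $i$-th ball,
\begin{equation}\label{defect}
D^2W(F)[\xi,\xi]\ge\dist^2(\xi,\R\xi_i)-C\delta|\xi|^2,\qquad D^2W(F_i)[\xi_i,\xi_i]=-\delta .
\end{equation}

For $m+n\ge6$, use the eight points $\pm jR_1$, $j=1,\dots,4$, with directions $X_j/|X_j|$. Then $D^2W(F)[\xi,\xi]\ge\dist^2(\xi,\CC)-C\delta|\xi|^2$ everywhere, and Proposition~\ref{prop.korn} gives \eqref{uniform}. Suppose that $W-Q-M$ is convex, where $Q$ is a rank-one convex quadratic form and $M$ is any null Lagrangian. The Hessian of $M$ is affine along the rank-one line $\R R_1$, and the form $\tilde Q(\xi)=2Q(\xi)+D^2M(0)[\xi,\xi]$ is rank-one convex. By \eqref{defect} and \eqref{trace},
$$
0>\sum_{j,\pm}D^2W(\pm jR_1)[X_j,X_j]\ge2\sum_j\tilde Q(X_j)\ge0 ,
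$$
which is absurd.

For $(m,n)=(2,3)$ and $p\ge3$, use $F_\pm=\pm e_1\otimes e_3$ and $\xi_\pm=(e_1\otimes e_1\mp e_2\otimes e_2)/\sqrt2$. Let $J(F,\xi)$ be the determinant of the first row of $F$ and the two rows of $\xi$. Then $\int J(\nabla u,\nabla\varphi)=0$ and $J(F_\pm,\xi_\pm)=-\frac12$. Moreover $D^2V(F)\ge c(1+|F|)$. For small $\lambda>0$, the forms
$$
D^2V(F)[\xi,\xi]-\lambda J(F,\xi),\qquad\dist^2(\xi,\R\xi_\pm)-\lambda J(F_\pm,\xi)
$$
are therefore uniformly positive definite. With \eqref{defect}, this gives \eqref{uniform} for small $\delta$. In this format, null Lagrangians have degree at most two. Every rank-one convex quadratic form satisfies $Q(\xi_+)+Q(\xi_-)=Q(e_1\otimes e_1)+Q(e_2\otimes e_2)\ge0$. So $W$ is not classical by \eqref{defect}.
\end{proof}

Although non-classical integrands exist for $m=n=3$, those of subcubic growth cannot be frame-indifferent.

\begin{corollary}
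Let $m=3$ and $p<p_n$. Let $W$ satisfy \eqref{growth} and $W(RF)=W(F)$ for all $R\in SO(3)$. If \eqref{problem} always has exactly one solution, then $W$ is convex.
\end{corollary}

\begin{proof}
If $h\in\HH$ satisfies \eqref{second}, then so does $\tilde h(\xi)=\max_{R\in SO(3)}h(R\xi)$, which belongs to $\HH$. Being even, $\tilde h$ is invariant under $O(3)$, in particular under changing the sign of a row. By rank-one convexity, replacing a row by zero does not increase $\tilde h$. Hence $\tilde h\ge0$.
\end{proof}

We close with a consequence for linear systems with measurable coefficients. It concerns the kind of inequality studied in \cite{BKV}, required here for every arrangement of the coefficients.

\begin{corollary}
Let $\mathcal Q$ be a non-empty compact set of quadratic forms on $\R^{m\times n}$ such that $\int Q_x(\nabla\varphi)\,dx\ge0$ for all measurable $x\mapsto Q_x\in\mathcal Q$ and all $\varphi\in C_c^\infty$. If $m+n\le5$, there is one combination $M$ of $2\times2$ minors with $Q\ge M$ for all $Q\in\mathcal Q$. If $m+n\ge6$, there is such a set of four forms that has no common rank-one convex quadratic minorant.
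\end{corollary}

\begin{proof}
By measurable selection, the quasiconvex envelope of $\min_{Q\in\mathcal Q}Q$ vanishes at $0$. It therefore belongs to $\HH$, and Proposition~\ref{prop.low} applies. For $m+n\ge6$, take the forms $\dist^2(\cdot,\R X_j)-\delta|\cdot|^2$ with $\delta>0$ small, and use Proposition~\ref{prop.korn} and \eqref{trace}.
\end{proof}

\end{document}
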